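# DELEGATE-TRACK: Regret-Audit Tradeoffs When Capabilities Change

Claude

*Autonomous unpublished manuscript*

## Abstract

An organization that delegates tasks to an AI system must pay to learn how good the system is, and what it learns can go out of date without notice. For fixed capabilities, DELEGATE-UCB (Anonymous, 2026) has regret $\widetilde O(d\sqrt{HT}+d^{2/3}c_R^{1/3}T^{2/3}+c_R)$ over $T$ rounds, with $d$ features, $H$ humans and audit price $c_R$. We remove the assumption of fixed capabilities. On any task sequence chosen in advance, our policy DELEGATE-TRACK has regret

$$\widetilde O\Big(d\sqrt{HL_{\rm H}T}+(c_RdL_{\rm M})^{1/3}T^{2/3}+\sqrt{dL_{\rm M}T}\Big),$$

where the machine and the team pass through $L_{\rm M}$ and $L_{\rm H}$ periods of constant capability. The policy knows neither number, and it also adapts to gradual drift. Lower bounds match the machine terms in every parameter, up to logarithms. In the original model, where capabilities are fixed and tasks may react to the history, the same policy lowers the factor $d^{2/3}$ to the optimal $d^{1/3}$. Finally, we prove that no policy keeps these rates when capabilities change and tasks also react to the history.

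## 1 Introduction

Vendors update their models, and employees gain and lose skills. Routine evaluations eventually expose a change in a working employee. A change in the machine appears only in paid audits. The organization must therefore decide how much to spend on rechecking its beliefs, before it knows how often they will need revising.

Anonymous (2026) models delegation as a linear contextual bandit in which human feedback is free and machine feedback must be bought. The main guarantee of that paper (its Theorem 3 and Corollary 2) assumes fixed capabilities, and its Appendix E.1 leaves changing humans and machines outside the model. The assumption is essential to DELEGATE-UCB. On a repeated task, that policy stops auditing once its uncertainty falls below a threshold. A single later drop in machine quality then causes linear regret.

Two obstacles arise in removing the assumption. The right amount of auditing depends on the unknown amount of change. Moreover, tasks follow no distribution, so a fall in average performance is no evidence that any capability has changed.

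**Contributions.** *Tracking without prior knowledge.* We give one efficient policy whose regret is, up to logarithms, the sum of the fixed-capability rates over the best partition of time into nearly constant periods (Theorem 3). The machine and the team have separate partitions, so staff changes cause no extra audits. The bound covers abrupt changes and drift, and it sharpens the original theorem in the original model.

*Limits of tracking.* The machine term is optimal for every pattern of sufficiently long periods, even if the change times are announced (Theorem 1). When tasks can react to audits, changes can be made indistinguishable from noise, and the dependence on $L_{\rm M}$ must worsen from a cube root to at least a square root (Theorem 2).

### 1.1 Related work

**Costly feedback.** The $T^{2/3}$ rate for paid observations appears in Seldin et al. (2014) and Tucker et al. (2023). Baudry et al. (2025) obtain a $d^{1/3}T^{2/3}$ rate against a fixed policy, for independent contexts from a known distribution. Chen et al. (2021) show that $B$ uniform queries give squared-loss regret $\widetilde O(dT/B)$ in linear regression, which already points to the exponent $d^{1/3}$ for fixed capabilities. Our main contribution is adaptation to change. Li & Li (2025) treat drifting multi-armed bandits with a prescribed query budget. Their problem has no contexts and does not require choosing the budget.

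**Unknown nonstationarity.** Besbes et al. (2014) study bandits under a variation budget. Randomly scheduled checks at many time scales are due to Auer et al. (2019) and Chen et al. (2019). We take the dyadic schedule of fresh learners from Wei & Luo (2021), and our count of missed detections resembles that of Suk & Kpotufe (2022). The contextual results of Chen et al. and of Wei & Luo count changes in the context distribution as nonstationarity. Their bounds can therefore be linear in $T$ on an arbitrary task sequence, even with fixed capabilities. Sliding windows allow such sequences (Cheung et al., 2019), but their corrected drift bound has order $T^{3/4}$ with free feedback (Zhao & Zhang, 2021). Our corresponding human term has order $T^{2/3}$. Marinov & Zimmert (2021) prove a related impossibility result for switching regret against adaptive adversaries.

**Online regression.** Our forecaster combines threshold queries (Cesa-Bianchi et al., 2009; Anonymous, 2026), gradient descent (Cesa-Bianchi et al., 1996) and fixed share (Herbster & Warmuth, 1998). Jin (2026) uses an exponentially large family of experts to correct errors inside a confidence ellipsoid cheaply. Our gradient steps exploit the same effect to control the error on every time interval.

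## 2 Problem Formulation

In round $t=1,\dots,T$, with $T\ge2$, the policy sees a task $x_t\in\mathcal X\subseteq\mathbb R^d$ and a score $b_0(x_t)$. It selects a handler $j_t\in\{0,\dots,H\}$, where $0$ is the machine, and an audit decision $q_t\in\{0,1\}$. Known execution costs $c_j$ define offsets $o_{0,t}=b_0(x_t)-c_0$ and $o_{j,t}=-c_j$ for $j\ge1$. The mean utilities are

$$\mu_{0,t}=o_{0,t}+x_t^\top w_t,\qquad \mu_{j,t}=o_{j,t}+x_t^\top\theta_{j,t}.$$

Assigning human $j$ reveals $Y_t=x_t^\top\theta_{j,t}+\eta_{j,t}$. Under either route, an audit costs $c_R>0$ and reveals $y_t=x_t^\top w_t+\xi_t$.

**Assumption 1 (Regularity).** Tasks and parameters have Euclidean norm at most one. The parameter sequences are unknown and fixed in advance. Given the past, the current task and the policy's coins so far, each noise variable $\xi$ satisfies $\mathbb Ee^{\gamma\xi}\le e^{\gamma^2/2}$ for all real $\gamma$.

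Other norm and noise bounds reduce to these by rescaling. In general, tasks and noise laws may depend on the revealed history. We distinguish two classes of instances.

- An instance is *stationary* if its parameters are constant. This class contains the model of Anonymous (2026).
- An instance is *exogenous* if its tasks and scores form an arbitrary sequence fixed in advance, and its noise variables are independent of each other and of the policy's coins.

**Benchmark and regret.** The oracle knows the current parameters, so

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_j\mu_{j,t}-\mu_{j_t,t}+c_Rq_t\Big].$$

**Measuring change.** Let $\|v\|_{\mathcal X}=\sup_{x\in\mathcal X}|x^\top v|$. For an interval $J$ of rounds, set

$$\mathrm{osc}_{\rm M}(J)=\max_{s,t\in J}\|w_s-w_t\|_{\mathcal X},\qquad \mathrm{osc}_{\rm H}(J)=\max_{j\ge1}\max_{s,t\in J}\|\theta_{j,s}-\theta_{j,t}\|_{\mathcal X}.$$

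Define rates and precisions by

$$r_{\rm M}(n)=(c_Rd)^{1/3}n^{2/3}+\sqrt{dn},\qquad \zeta_{\rm M}(n)=r_{\rm M}(n)/n,$$

$$r_{\rm H}(n)=d\sqrt{Hn},\qquad \zeta_{\rm H}(n)=\sqrt{dH/n}.$$

We drop the subscript in statements that apply to both. The function $r$ is increasing, concave and subadditive, $r(n)/\sqrt n$ is nondecreasing, and $\zeta$ is decreasing.

Call $J$ *quiet* if $\mathrm{osc}(J)\le\zeta(|J|)$. Subintervals of a quiet interval are quiet. The complexities $\mathcal C_{\rm M}$ and $\mathcal C_{\rm H}$ are

$$\mathcal C=\min_{\mathcal P}\sum_{J\in\mathcal P}r(|J|),$$

where $\mathcal P$ ranges over partitions of the horizon into quiet intervals.

Throughout, $\iota=20\log(2HT)$ and $K=\lfloor\log_2T\rfloor+2\le\iota$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\widetilde O$ also hides powers of $\iota$.

## 3 Tracking Requires Renewed Audits

Each change can force the organization to pay for calibration again.

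**Theorem 1 (Announced changes).** *Partition the horizon into intervals of lengths $n_1,\dots,n_L\ge\max\{d^2,c_Rd^{5/2}\}$. For every policy, there is an exogenous instance with fixed humans, and with $w_t$ constant on each interval, such that*

$$\mathrm{Reg}(T)\ge\frac1{32}\sum_{i=1}^Lr_{\rm M}(n_i).$$

Equal lengths give the rate $(c_RdL)^{1/3}T^{2/3}+\sqrt{dLT}$. If tasks react to audits, this rate cannot be attained without knowing $L$.

**Theorem 2 (Concealed changes).** *Let $d\ge2$ and $dL\le T$. Suppose a policy has regret at most $A$ on every stationary instance. Then some instance with fixed humans, at most $L$ constant machine periods, and history-dependent tasks has*

$$\mathrm{Reg}(T)\gtrsim T\min\Big\{d^{-1/2},\sqrt{c_RdL/A}\Big\}.$$

For $A$ of order $(c_RdT^2)^{1/3}$, the second expression gives $(c_Rd)^{1/3}L^{1/2}T^{2/3}$. The construction keeps each task orthogonal to the posterior mean of the machine parameter. Audit results then form a martingale difference sequence, which a stationary instance can reproduce exactly as noise. Appendix A.2 proves both theorems.

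## 4 DELEGATE-TRACK: Incumbents and Challengers

The policy has two modules. The machine module buys audits and forecasts $x_t^\top w_t$. The human module routes tasks and treats that forecast as exact. Each module runs several *copies* of a basic learner: one *incumbent*, and occasional *challengers* that start from scratch. A copy has a starting round and a horizon $N\le T$. Write $\mathrm{clip}$ for truncation to $[-1,1]$.

**Machine copies.** Set $\tau=\zeta_{\rm M}(N)$. If $\tau\ge1$, the copy forecasts zero and never audits. Otherwise put

$$p=\frac d{N\tau^2}\le1,\qquad \beta=3\sqrt{d\iota},\qquad \mathcal A=\{2^{-i}:1\le i\le\log_2N+2\}.$$

Starting from the identity matrix, the copy maintains a design matrix $V_t$. If $\nu_t=\|x_t\|_{V_t^{-1}}>\tau$, it requests a *design audit* and adds $x_tx_t^\top$ to this matrix. Otherwise it requests a *spot audit* with probability $p$ and leaves the matrix unchanged. Let $\widehat w_t$ be the ridge estimate from its design audits, with penalty one.

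For each $\alpha\in\mathcal A$, the copy also keeps a vector $u^\alpha$, initially zero. After an audit it updates

$$u^\alpha\leftarrow u^\alpha+(y_t-x_t^\top u^\alpha)\cdot\begin{cases}V_{t+1}^{-1}x_t&\text{for a design audit},\\ \alpha\tau^{-2}V_t^{-1}x_t&\text{for a spot audit}.\end{cases}\tag{1}$$

It then projects $u^\alpha$, in the $V_{t+1}$-norm, onto the ball of radius $\beta$ around $\widehat w_{t+1}$ in that norm.

On design rounds, the forecast is $f_t=\mathrm{clip}(x_t^\top\widehat w_t)$. On other rounds it is $f_t=\sum_\alpha\omega_t(\alpha)f_t^\alpha$, where $f_t^\alpha=\mathrm{clip}(x_t^\top u_t^\alpha)$. The weights start uniform. After a spot audit they are multiplied by $\exp(-(y_t-f_t^\alpha)^2/(8\iota))$, normalized, and mixed with the uniform distribution in proportion $1/(2N)$.

The copy's loss is $\ell_t=|f_t-x_t^\top w_t|$. An audit is bought whenever some copy requests it, and only the requesting copies see the result. The module outputs its incumbent's forecast, denoted $F_t$.

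**Human copies.** Define surrogate utilities $\widetilde\mu_{0,t}=o_{0,t}+F_t$ and $\widetilde\mu_{j,t}=\mu_{j,t}$ for $j\ge1$. From its own $n_{j,t}$ observations of human $j$, a copy forms a ridge estimate $\widehat\theta_{j,t}$ and design matrix $V_{j,t}$, again with penalty one. It gives the machine the index $\widetilde\mu_{0,t}$ and human $j$ the index

$$o_{j,t}+\mathrm{clip}\big(x_t^\top\widehat\theta_{j,t}+\beta_{j,t}\|x_t\|_{V_{j,t}^{-1}}\big),\qquad \beta_{j,t}=2\sqrt{d\iota}+\zeta_{\rm H}(N)\sqrt{n_{j,t}}.$$

It recommends a handler $i_t$ of largest index, and its loss is $\ell_t=\max_j\widetilde\mu_{j,t}-\widetilde\mu_{i_t,t}$. With $o_t^\star=\max_jo_{j,t}$, clipping ensures $o_{i_t,t}\ge o_t^\star-2$. Hence $\ell_t\le4$.

There are $K$ slots, one for the incumbent and one for each dyadic challenger horizon. Each round a slot is drawn uniformly. Its occupant takes *control*: it routes the task and alone receives the feedback. If the slot is empty, the incumbent's recommendation is executed and the feedback is discarded. Each copy records

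$$G_t=K\,\mathbf 1\{\text{the copy has control}\}\,(o_{i_t,t}-o_t^\star+\widetilde Y_t),$$

where $\widetilde Y_t=Y_t$ on a human route and $\widetilde Y_t=F_t$ on a machine route.

**Monitoring.** The discrepancy between the incumbent and a challenger over an interval $I$ is

$$D_{\rm M}(I)=\sum_{t\in I}|f_t^{\rm inc}-f_t^{\rm ch}|,\qquad D_{\rm H}(I)=\Big|\sum_{t\in I}(G_t^{\rm inc}-G_t^{\rm ch})\Big|.$$

Let $R(n)=C\iota^2r(n)$, where $C\ge4$ is an absolute constant large enough for Proposition 1.

> **Algorithm 1** Monitoring, run separately by each module
>
> 1. Set $N=1$.
> 2. Open a block of $N$ rounds with a new incumbent of horizon $N$.
> 3. In each round $t$ of the block:
>    - For each dyadic subinterval $I$ of the block that begins at $t$, toss a *scheduling coin*. With probability $\pi_I=\sqrt{|I|/N}$, start a challenger of horizon $|I|$ on $I$.
>    - Advance all running copies by one round.
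>    - If a challenger on some $I$ has $D(I\cap[1,t])>3R(|I|)$, raise an *alarm*, discard all copies and return to step 1.
> 4. If the block ends without an alarm, double $N$ and return to step 2.

Each round takes $O((H+\log T)d^2\log T)$ arithmetic operations.

### 4.1 Theoretical analyses

A copy of horizon $N$ started at $s$ is *undisturbed through $t$* if $\mathrm{osc}([s,t])\le\zeta(N)$. Write $\ell(I)=\sum_{t\in I}\ell_t$. Intervals below lie within the lifetimes of the copies concerned.

**Proposition 1 (Interval stability).** *Each module has an event $\mathcal E$ of probability at least $1-T^{-3}$ on which the following hold.*

*(a) A copy undisturbed through $\max I$ has $\ell(I)\le R(|I|)$.*

*(b) For every incumbent, challenger and interval $I$,*

$$|\ell^{\rm inc}(I)-\ell^{\rm ch}(I)|-R(|I|)\le D(I)\le\ell^{\rm inc}(I)+\ell^{\rm ch}(I)+R(|I|).$$

*(c) The audits requested by a machine copy of horizon $N$ cost at most $R_{\rm M}(N)$.*

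Part (a) holds even on intervals much shorter than the copy's horizon. An alarm therefore certifies a change in capability, however the tasks vary. Conversely, challengers never alter the incumbent's data. On exogenous instances, the intervals where the incumbent performs badly are thus independent of the scheduling coins, and a challenger soon lands on one of them.

**Proposition 2 (Monitoring cost).** *Suppose the instance is exogenous or stationary, and let $\Sigma=C\iota^2\mathcal C$. In each module, summing over all started copies gives*

$$\mathbb E\sum R(\text{horizon})\le9K\Sigma,\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\sum\ell(\text{lifetime})\Big]\lesssim K^2\Sigma.$$

**Theorem 3 (Regret under changing capabilities).** *Under Assumption 1, on every instance that is exogenous or stationary, DELEGATE-TRACK satisfies*

$$\mathrm{Reg}(T)\lesssim\iota^4\,(\mathcal C_{\rm M}+\mathcal C_{\rm H}).$$

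Theorem 1 matches the machine term for each partition it covers. Theorem 2 shows that the conclusion cannot extend to all instances.

### 4.2 Abrupt changes, drift and fixed capabilities

Let $L_{\rm M}$ and $L_{\rm H}$ count the constant periods of $w_t$ and of $(\theta_{1,t},\dots,\theta_{H,t})$. Define the path lengths

$$P_{\rm M}=\sum_{t<T}\|w_{t+1}-w_t\|_{\mathcal X},\qquad P_{\rm H}=\sum_{t<T}\max_j\|\theta_{j,t+1}-\theta_{j,t}\|_{\mathcal X}.$$

**Corollary 1 (Unknown change).** *On every exogenous instance, the regret of DELEGATE-TRACK is at most both*

$$\widetilde O\Big(d\sqrt{HL_{\rm H}T}+(c_RdL_{\rm M})^{1/3}T^{2/3}+\sqrt{dL_{\rm M}T}\Big)$$

*and*

$$\widetilde O\Big(r_{\rm H}(T)+r_{\rm M}(T)+d^{5/6}(HP_{\rm H})^{1/3}T^{2/3}+(c_RdP_{\rm M})^{1/4}T^{3/4}+(dP_{\rm M})^{1/3}T^{2/3}\Big).$$

Appendix A.5 shows that the two terms involving $P_{\rm M}$ are also optimal up to logarithms.

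**Corollary 2 (Fixed capabilities).** *On every stationary instance, including those with history-dependent tasks, the same policy has regret*

$$\widetilde O\big(d\sqrt{HT}+(c_Rd)^{1/3}T^{2/3}\big).$$

This improves the audit term of DELEGATE-UCB by a factor $d^{1/3}$, up to logarithms. Theorem 1 with $L=1$ shows that the new power of $d$ is optimal.

## 5 Conclusion

When tasks are exogenous, ignorance of when and how much the machine changes costs only logarithmic factors. Audits on human-routed tasks are important to this argument, because they make the machine's forecasts independent of routing. When tasks react to audits, the same ignorance has a polynomial cost. We have not optimized the logarithms, and we do not claim that the powers of $d$ in the human terms are optimal.

## A Proofs of the Tracking Guarantees

### A.1 Concentration tools

Each one-sided probabilistic inequality below fails with probability at most $e^{-\iota}$. In (F1) and (F2), sums run over a fixed interval of $n$ rounds.

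**(F1)** For predictable $a_t$, conditionally 1-sub-Gaussian $\xi_t$ and fixed $\gamma>0$,

$$\sum a_t\xi_t\le\frac\gamma2\sum a_t^2+\frac\iota\gamma.$$

In particular, $|\sum\xi_t|\le\sqrt{2n\iota}$.

**(F2)** For predictable $z_t\in[0,1]$ and fresh Bernoulli$(p)$ coins $\chi_t$,

$$p\sum z_t\le2\sum\chi_tz_t+2\iota,\qquad \sum\chi_t\le2pn+\iota.$$

Both facts follow from Markov's inequality for exponential supermartingales. For (F2), use $\mathbb Ee^{-\chi z}\le e^{-pz/2}$ and $\mathbb Ee^\chi\le e^{2p}$.

**(F3)** Let $V_t$ be the identity plus $\sum_{s<t}x_sx_s^\top$, with sums restricted to predictably selected rounds. Theorem 1 and Lemmas 10–11 of Abbasi-Yadkori et al. (2011) give, simultaneously for all $t$,

$$\Big\|\sum_{s<t}x_s\xi_s\Big\|_{V_t^{-1}}^2\le2\iota+\log\det V_t\le3d\iota,\qquad \sum_s\|x_s\|_{V_s^{-1}}^2\le2d\log(1+T)\le d\iota.$$

The second bound is deterministic.

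Suppose $k$ selected responses equal $x_s^\top w+\delta_s+\xi_s$, where $\|w\|_2\le1$ and $|\delta_s|\le\zeta$. Since $\|\sum x_s\delta_s\|_{V_t^{-1}}^2\le\sum\delta_s^2$, their ridge estimate satisfies

$$\|\widehat w_t-w\|_{V_t}\le2\sqrt{d\iota}+\zeta\sqrt k.\tag{2}$$

**The event $\mathcal E$.** For each module, $\mathcal E$ is the event that all uses of (F1)–(F3) in Appendix A.3 are valid. A possible copy is specified by its starting round, its horizon and its role as incumbent or challenger. Each use is indexed by a possible copy, an interval, and at most one step size or human. There are fewer than $(2HT)^{12}$ such inequalities, so $\mathbb P(\mathcal E^c)\le T^{-3}$.

On general instances we apply the inequalities to started copies, and stop the sums when a copy is discarded.

On exogenous instances we include more. Draw in advance all noise variables, all slot choices, and separate spot coins for every possible copy. Each possible copy then has a *virtual run* up to its horizon or round $T$. Once started, it follows this run until it is discarded. We let $\mathcal E$ cover all virtual runs.

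Machine runs depend only on tasks, audit noise and spot coins. Human runs depend only on tasks, human noise, slot choices and $(F_t)$, and the sequence $(F_t)$ does not depend on routing. Consequently, **a module's virtual runs and its event $\mathcal E$ are independent of that module's scheduling coins.**

### A.2 Lower bounds

In both proofs, all offsets and human parameters are zero and human feedback is noiseless. We bound the regret averaged over random machine parameters, which bounds it for some fixed choice.

**Proof of Theorem 1.** Take $\mathcal X$ to be the standard basis, with independent standard Gaussian audit noise. Split an interval of length $n$ into $d$ cells with lengths in $[n/(2d),2n/d]$. The $k$th cell presents the $k$th basis vector. On this interval, give the coordinates of $w_t$ fresh independent uniform values $\pm\Delta$, where

$$\Delta=\tfrac14\max\{(c_Rd/n)^{1/3},\sqrt{d/n}\}.$$

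The condition on $n$ gives $\|w_t\|_2\le1$.

Consider a cell of length $m$ with expected audit count $a$. Compare the joint law of the parameters and the history through this cell with the law in which the cell's audits return pure noise. The KL divergence is $a\Delta^2/2$. Under the second law, each task in the cell is misrouted with probability $1/2$.

If $a\le1/(4\Delta^2)$, Pinsker's inequality bounds the total variation by $1/4$. The cell's routing regret is then at least $m\Delta/4$.

Otherwise $m\ge a>1/(4\Delta^2)$, which rules out $\Delta=\frac14\sqrt{d/n}$. Hence $c_R=64\Delta^3n/d$, and the audit cost is at least $16\Delta n/d\ge m\Delta/4$.

The interval therefore contributes at least $n\Delta/4\ge r_{\rm M}(n)/32$. ∎

**Proof of Theorem 2.** Let $h=\lfloor d/2\rfloor$ and $M=hL\ge dL/3$. Split the horizon into $M$ cells of length at least $T/(2M)$, grouped into $L$ periods of $h$ cells. Within a period, assign disjoint pairs of coordinates to the cells. In each period, give all coordinates fresh independent uniform values $\pm\Delta$, where

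$$\Delta=\min\Big\{\frac1{2\sqrt d},\sqrt{\frac{c_RM}{32A}}\Big\}.$$

Audit noise is $\mathcal N(0,1/2)$.

In each round, compute the posterior mean of the current pair from the audits in the current cell. Let $x_t$ be a unit vector in that coordinate plane orthogonal to this mean, chosen by a fixed rule. Tasks depend only on the revealed history, so this is also the posterior mean given the whole history and the policy's coins.

Thus $x_t^\top w_t$ has conditional mean zero and magnitude at most $\sqrt2\Delta$. The predictive law of $y_t$ is centered and sub-Gaussian with variance proxy $2\Delta^2+1/2\le1$.

Define a stationary instance with $w=0$, the same task rule, and audit noise drawn from this predictive law. It satisfies Assumption 1 and produces exactly the same law of observations and actions. Its regret is at most $A$, so the expected audit count in both experiments is at most $A/c_R$.

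Return to the random changing instance. At least half its cells have expected audit count at most $2A/(c_RM)\le1/(16\Delta^2)$. For such a cell, compare as before with the law in which its audits return pure $\mathcal N(0,1/2)$ noise. Each audit contributes at most $2\Delta^2$ to the KL divergence, so the total variation is at most $1/4$.

Under the comparison law, $x_t$ is independent of the cell's two signs. Hence $|x_t^\top w_t|=\Delta\|x_t\|_1\ge\Delta$ with probability at least $1/2$. Under the true law, it follows that $\mathbb E|x_t^\top w_t|\ge\Delta/4$.

Because $x_t^\top w_t$ is conditionally centered, either route has conditional expected loss equal to half its conditional absolute mean. The regret is therefore at least

$$\frac M2\cdot\frac T{2M}\cdot\frac\Delta8=\frac{T\Delta}{32}.\qquad\blacksquare$$

### A.3 Proof of Proposition 1

#### A.3.1 Machine copies

Part (b) is the triangle inequality. If $\tau\ge1$, then $\ell(I)\le|I|\le|I|\zeta_{\rm M}(N)\le r_{\rm M}(|I|)$ and no audit is requested. Assume from now on that $\tau<1$.

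Let $\mathcal D$ and $\mathcal S$ be the sets of design and spot rounds. By (F3) and (F2),

$$|\mathcal D|\le d\iota/\tau^2,\qquad |\mathcal S|\le2d/\tau^2+\iota.$$

Since $c_Rd\le N\tau^3$, the audit cost is at most $3\iota N\tau=3\iota r_{\rm M}(N)$. This proves (c).

For (a), let $w$ be the machine parameter in the copy's first round. Through $\max I$ we have

$$z_t:=y_t-x_t^\top w=\xi_t+\delta_t,\qquad |\delta_t|\le\tau.$$

Fact (F1) gives $|\xi_t|\le\sqrt{2\iota}$, so $z_t^2\le3\iota$. By (2) and the bound on $|\mathcal D|$, we have $\|\widehat w_t-w\|_{V_t}\le\beta$.

*Step 1: a potential inequality.* Fix $\alpha\in\mathcal A\cup\{0\}$, where the iterate (1) with $\alpha=0$ is $\widehat w_t$ itself. Put

$$\Phi_t=\|u_t^\alpha-w\|_{V_t}^2,\qquad a_t=x_t^\top(u_t^\alpha-w),\qquad \bar a_t=a_t/(1+\nu_t^2).$$

The projection set contains $w$. Projection therefore does not increase the potential, and $\Phi_t\le4\beta^2$.

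On a design round, before projection, $V_{t+1}(u_{t+1}^\alpha-w)=V_t(u_t^\alpha-w)+x_tz_t$. The Sherman–Morrison formula gives

$$\Phi_{t+1}-\Phi_t\le\frac{\nu_t^2z_t^2+2a_tz_t-a_t^2}{1+\nu_t^2}\le3\iota\nu_t^2+2\bar a_tz_t-\bar a_t^2.$$

On a spot round, $\nu_t\le\tau$ and $\alpha\le1/2$ give

$$\Phi_{t+1}-\Phi_t\le\frac\alpha{\tau^2}\big[2a_t(z_t-a_t)+\alpha(z_t-a_t)^2\big]\le\frac\alpha{\tau^2}\big[2a_tz_t-a_t^2+6\alpha\iota\big].$$

For predictable $v_t$ on $m$ selected rounds of $I$, use (F1) with $\gamma=1/4$ and $2v_t\delta_t\le v_t^2/4+4\tau^2$ to obtain

$$\sum(2v_tz_t-v_t^2)\le-\tfrac12\sum v_t^2+8\iota+4\tau^2m.$$

Apply this to $\bar a_t$ on $I\cap\mathcal D$ and to $a_t$ on $I\cap\mathcal S$. Telescoping over $I$, with $k=|I\cap\mathcal S|$, yields

$$\sum_{I\cap\mathcal D}\bar a_t^2+\frac\alpha{\tau^2}\sum_{I\cap\mathcal S}a_t^2\lesssim d\iota^2+\frac\alpha{\tau^2}\big(\iota+\tau^2k+\alpha\iota k\big).\tag{3}$$

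*Step 2: design rounds.* Take $\alpha=0$. On design rounds, $\ell_t\le2|\bar a_t|+\tau$. Thus (3) and $\tau^2|\mathcal D|\le d\iota$ give

$$\sum_{I\cap\mathcal D}\ell_t^2\lesssim d\iota^2.\tag{4}$$

*Step 3: the remaining rounds.* Write $n=|I|$ and $\alpha_I=\tau^2\sqrt{N/n}$. Then $\alpha_I\ge\tau^2\ge1/N$ and $d\tau^2=pn\alpha_I^2$. We claim that

$$\sum_{I\setminus\mathcal D}\ell_t^2\lesssim\iota^2n\alpha_I.\tag{5}$$

If $\alpha_I\ge1$, this follows from $\ell_t\le2$.

If $pn\alpha_I\le1$, use the bound $\ell_t\le2\beta\tau+\tau$, valid outside $\mathcal D$. It gives $\ell_t^2\lesssim\iota d\tau^2\le\iota\alpha_I$, which again proves (5).

In the remaining case, choose $\alpha\in\mathcal A\cap[\alpha_I/2,\alpha_I]$. Let $e_t=f_t-x_t^\top w_t$ and $e_t^\alpha=f_t^\alpha-x_t^\top w_t$. We have $|e_t^\alpha|\le|a_t|+\tau$, and (F2) gives $k\le2pn+\iota$. Hence (3) implies

$$\sum_{I\cap\mathcal S}(e_t^\alpha)^2\lesssim\iota^2\Big(\frac{d\tau^2}\alpha+1+(\alpha+\tau^2)pn\Big)\lesssim\iota^2pn\alpha_I.\tag{6}$$

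We transfer this bound to the weighted forecast. For $f\in[-1,1]$ we have $(y_t-f)^2\le4\iota$, so $\exp(-(y_t-f)^2/(8\iota))$ is concave in $f$. The normalizer in the weight update is therefore at most $\exp(-(y_t-f_t)^2/(8\iota))$.

The weight of $\alpha$ enters $I$ with value at least $1/(2N|\mathcal A|)$ and leaves with value at most one. Mixing retains a factor of at least $(1-1/(2N))^N\ge1/2$. Taking logarithms,

$$\sum_{I\cap\mathcal S}\big[(y_t-f_t)^2-(y_t-f_t^\alpha)^2\big]\le8\iota\log(4N|\mathcal A|)\le8\iota^2.$$

Each summand equals $e_t^2-(e_t^\alpha)^2-2\xi_t(e_t-e_t^\alpha)$. By (F1), over the same rounds,

$$2\sum\xi_t(e_t-e_t^\alpha)\le\tfrac12\sum e_t^2+\tfrac12\sum(e_t^\alpha)^2+8\iota.$$

With (6), this gives $\sum_{I\cap\mathcal S}e_t^2\lesssim\iota^2pn\alpha_I$. The forecast precedes the spot coin, so (F2) applies to $\mathbf 1\{t\notin\mathcal D\}e_t^2/4$ and proves (5).

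*Step 4: conclusion.* Cauchy–Schwarz, (4) and (5) give

$$\ell(I)\lesssim\iota\big(\sqrt{dn}+\zeta_{\rm M}(N)N^{1/4}n^{3/4}\big).$$

The function $\zeta_{\rm M}(N)N^{1/4}$ decreases in $N$, and $n\le N$. Hence $\ell(I)\lesssim\iota r_{\rm M}(n)$, proving (a).

#### A.3.2 Human copies

Put $\zeta=\zeta_{\rm H}(N)$, and apply (2) to each human's parameter in the copy's first round. While the copy is undisturbed, the index of human $j$ lies between

$$\widetilde\mu_{j,t}-\zeta\quad\text{and}\quad\widetilde\mu_{j,t}+\zeta+2\beta_{j,t}\|x_t\|_{V_{j,t}^{-1}}.$$

The machine's index equals its surrogate utility. Consequently,

$$\ell_t\le2\zeta+2\beta_{i_t,t}\|x_t\|_{V_{i_t,t}^{-1}},$$

with the second term omitted when $i_t=0$.

The observation counts sum to at most $N$, so

$$\sum_j\max_t\beta_{j,t}^2\le8Hd\iota+2\zeta^2N\lesssim Hd\iota.$$

By (F3), the squared losses on controlled rounds through $\max I$ sum to $O(Hd^2\iota^2)$. Control is drawn with probability $1/K$, independently of the recommendation. Thus (F2), applied to $\ell_t^2/16$, bounds the sum over all these rounds, controlled or not, by $O(KHd^2\iota^2)$. Cauchy–Schwarz gives $\ell(I)\lesssim\iota^{3/2}r_{\rm H}(|I|)$, which proves (a).

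Before the slot is drawn, $G_t$ has conditional mean $\widetilde\mu_{i_t,t}-o_t^\star\in[-3,1]$. By Hoeffding's lemma and Assumption 1, its centered version has variance proxy at most $9K^2/4+K^2$. By (F1), its sum over $I$ deviates from the sum of its conditional means by $O(K\sqrt{|I|\iota})$.

The conditional mean of $G_t^{\rm inc}-G_t^{\rm ch}$ is $\ell_t^{\rm ch}-\ell_t^{\rm inc}$. This proves (b), whether or not the parameters change. ∎

### A.4 Proof of Proposition 2

Fix a quiet partition $\mathcal P$ attaining $\mathcal C$, so that $\Sigma=\sum_{J\in\mathcal P}R(|J|)$. Alarms divide the horizon into *epochs*, each made of blocks. Let $N_b$ be the planned length of block $b$.

*Step 1: alarms certify change.* An epoch $E$ containing a block of planned length $N$ has at least $N$ rounds, since the earlier blocks have total length $N-1$.

If $E$ is quiet, then $\mathrm{osc}(E)\le\zeta(|E|)\le\zeta(N)$, so all its copies are undisturbed. On $\mathcal E$, Proposition 1 bounds every tested discrepancy by $3R(|I|)$, and $E$ cannot end with an alarm.

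It follows that each $J\in\mathcal P$ meets at most two epochs, and hence at most $2K$ blocks. Since $R(n)/\sqrt n$ is nondecreasing, the blocks of $E$ satisfy $\sum_bR(N_b)\le4R(|E|)$. By subadditivity,

$$\sum_bR(N_b)\le8\Sigma\quad\text{on }\mathcal E.\tag{7}$$

Off $\mathcal E$, this sum is at most $TR(T)\le T\Sigma$. Its expectation is therefore at most $9\Sigma$.

*Step 2: the cost of challengers.* Given the history before a block of planned length $N$, challengers of horizon $n$ contribute in expectation at most

$$\frac Nn\sqrt{\frac nN}\,R(n)\le R(N)$$

to the first sum in the proposition. There are at most $K-1$ such horizons. Adding the incumbents and using Step 1 proves the first claim.

*Step 3: the loss of incumbents.* On a stationary instance, Proposition 1(a) and (7) bound their total loss on $\mathcal E$ by $8\Sigma$.

On an exogenous instance, condition on all randomness except this module's scheduling coins, and suppose $\mathcal E$ holds. By Appendix A.1, all virtual runs are now fixed and the scheduling coins keep their original law. Fix a block of planned length $N$, and condition also on the scheduling coins tossed before it.

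Let $\ell$ be the loss of the incumbent's virtual run. Call a dyadic subinterval $I$ of the planned block *heavy* if it lies in one member of $\mathcal P$ and $\ell(I)>5R(|I|)$. The set of heavy intervals is fixed by our conditioning.

Every dyadic $I$ inside a member of $\mathcal P$ satisfies

$$\ell(I)\le5R(|I|)+10\sum_{\text{heavy }I'\subseteq I}R(|I'|).\tag{8}$$

This is immediate if $I$ is not heavy, and singletons are never heavy. If $I$ is heavy, apply induction to its two halves. Their leading terms total at most $10R(|I|)$, which is the term for $I$ in the sum.

Let $W$ consist of the rounds actually played in the block, except the last. Each $J\cap W$ is a disjoint union of dyadic intervals, with at most two of any length. Their $R$-values total at most $7R(|J|)$. Thus (8) gives

$$\ell(W)\le35\sum_{J:\,J\cap W\ne\varnothing}R(|J|)+10\sum_{\text{heavy }I\subseteq W}R(|I|).\tag{9}$$

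A heavy interval $I$ is quiet, so a challenger on it has loss at most $R(|I|)$. Proposition 1(b) then gives $D(I)>3R(|I|)$. If that challenger is started, the block ends no later than $\max I$. Hence no heavy interval contained in $W$ received a challenger.

List the heavy intervals as $I_1,I_2,\dots$ in order of their right endpoints. If $I_i\subseteq W$, all earlier ones also lie in $W$, so their scheduling coins all failed. Since $R(|I|)\le\pi_IR(N)$,

$$\mathbb E\sum_{\text{heavy }I\subseteq W}R(|I|)\le R(N)\sum_i\pi_{I_i}\prod_{k<i}(1-\pi_{I_k})\le R(N).$$

The last round of the block adds at most $4\le R(N)$.

Now sum (9) over blocks and use Step 1. The incumbents' expected total loss on $\mathcal E$ is at most $70K\Sigma+88\Sigma$.

*Step 4: the loss of challengers.* Let a challenger be started on $I$, and let $I'$ be its actual lifetime without the last round. No alarm occurred during $I'$, so $D(I')\le3R(|I|)$. On $\mathcal E$, Proposition 1(b) gives

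$$\ell^{\rm ch}(I')\le\ell^{\rm inc}(I')+4R(|I|).$$

The last round adds at most $R(|I|)$. At most $K-1$ challengers run at once. Summing over challengers and using Steps 2 and 3 proves the second claim. ∎

### A.5 Regret bounds

**Proof of Theorem 3.** True and surrogate utilities differ only for the machine. Therefore

$$\max_j\mu_{j,t}-\mu_{j_t,t}\le\Big(\max_j\widetilde\mu_{j,t}-\widetilde\mu_{j_t,t}\Big)+|F_t-x_t^\top w_t|.$$

The first term is the loss of a running human copy, and the second is the loss of the machine incumbent. On the respective events $\mathcal E$, Proposition 2 bounds their expected sums by $O(\iota^4\mathcal C_{\rm H})$ and $O(\iota^4\mathcal C_{\rm M})$. Proposition 1(c) and the first claim of Proposition 2 bound the expected audit cost on $\mathcal E$ by $O(\iota^3\mathcal C_{\rm M})$.

The two loss terms are always at most $4$ and $2$. If $c_R\ge T$, every machine copy has $\tau\ge1$ and no audit is bought. Otherwise the total audit cost is at most $T^2$. The failure events thus contribute $O(1)$. ∎

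**Proof of Corollaries 1 and 2.** Constant periods are quiet, so concavity gives $\mathcal C\le L\,r(T/L)$. This proves the first bound of Corollary 1. Taking $L_{\rm M}=L_{\rm H}=1$ proves Corollary 2.

For drift, fix an integer $n\in[1,T]$. Scan the rounds in order, closing an interval when it has length $n$ or when the next step would raise its path length above $\zeta(n)$. This produces at most $2T/n+P/\zeta(n)$ quiet intervals, each of length at most $n$. Hence

$$\mathcal C_{\rm M}\le2T\zeta_{\rm M}(n)+P_{\rm M}n,\qquad \mathcal C_{\rm H}\le2dT\sqrt{H/n}+\sqrt d\,P_{\rm H}n.$$

Choose $n=\min\{T,\lceil n^\star\rceil\}$, where

$$n_{\rm M}^\star=\max\{(c_Rd)^{1/4}(T/P_{\rm M})^{3/4},\,d^{1/3}(T/P_{\rm M})^{2/3}\},\qquad n_{\rm H}^\star=(dH)^{1/3}(T/P_{\rm H})^{2/3},$$

and take $n=T$ if the path length is zero. Since $P\le2T$, we have $n^\star\ge1/2$, so rounding costs at most a factor of two. Substitution gives the second bound. ∎

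**Optimality of the drift terms.** Apply Theorem 1 with equal lengths $n$, where $n$ divides $T$ and $n\ge\max\{d^2,c_Rd^{5/2}\}$. Its instances have path length at most $P:=T\zeta_{\rm M}(n)/n$, and they force regret at least $T\zeta_{\rm M}(n)/32$. Since $c_Rd/n\le\zeta_{\rm M}(n)^3$ and $d/n\le\zeta_{\rm M}(n)^2$,

$$(c_RdP)^{1/4}T^{3/4}+(dP)^{1/3}T^{2/3}\le2T\zeta_{\rm M}(n).$$

For every such path-length budget $P$, the machine drift terms of Corollary 1 are therefore necessary, even for a policy that knows $P$.
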